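# Running Time Lower Bounds for Approximate Neural Tangent Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features replace the Neural Tangent Kernel (NTK) matrix $K$ of $n$ points in $\mathbb R^d$ by a spectral approximation, with the aim of training in time linear in $n$. On worst-case data they cost about $n^2/\lambda$, where $\lambda$ is the ridge parameter. Earlier hardness results do not explain this cost, because they concern very high precision or black-box access to the kernel. We prove hardness at the accuracy that random features provide. Our reductions cover the NTK of every depth, and more generally every non-polynomial dot-product kernel. They apply to any algorithm that solves $(K+\lambda I)\alpha=y$ to any constant relative error below one.

First, under the hyperclique hypothesis, time $n^{1+o(1)}\mathrm{poly}(d)$ is impossible for $\lambda=n^\theta$ with any $\theta\in[0,1)$. Second, time $n^a\,\mathrm{poly}(d)$ solves the light bulb problem with exponent arbitrarily close to $a+\theta$, for every correlation. Any polynomial improvement on $n^2/\lambda$ would therefore give a speedup that is currently obtained only through fast matrix multiplication and its relatives. Both results extend to ridgeless regression with the deep NTK, and to any learner that matches the statistical rate of kernel ridge regression.

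## 1 Introduction

Training an infinitely wide neural network under the squared loss amounts to kernel regression with the NTK (Jacot et al., 2018; Arora et al., 2019). The kernel matrix has $n^2$ entries, so large datasets call for approximation.

Han, Avron, Shoham, Kim and Shin (2021) built a feature map for the ReLU NTK from arc-cosine features and tensor sketches. For two-layer networks they proved that it approximates $K+\lambda I$ spectrally. They observed that their number of features is independent of $n$ when $\lambda$ is proportional to $n$, which gives linear-time training. For smaller $\lambda$ their guarantee, like that of Zandieh et al. (2021), asks for at least $n/\lambda$ features. Yet the standard statistical choice is $\lambda=\sqrt n$, and a network trained to convergence corresponds to $\lambda=0$. Can a better feature map, or any other algorithm, reach linear time in these regimes?

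We give a negative answer under established hardness assumptions. Let $\lambda=n^\theta$, and consider an algorithm that solves the kernel system to constant relative error in time $n^a\,\mathrm{poly}(d)$.

1. **Almost linear time is impossible** unless the hyperclique hypothesis fails (Theorem 4). Under this hypothesis, a dot-product kernel admits time $n^{1+o(1)}\mathrm{poly}(d)$ if and only if it is a polynomial.
2. **The exponent satisfies $a\ge\omega_{\rm LB}-\theta$**, where $\omega_{\rm LB}$ is the exponent of the light bulb problem (Theorem 2). We know of no bound $\omega_{\rm LB}<2$ that avoids fast matrix multiplication and similar bilinear algorithms. Without these tools the barrier is $a=2-\theta$, and this exponent is attained (Theorem 3).
3. **Changing the estimator does not help.** The same bounds apply to any learner that matches the worst-case error of kernel ridge regression on i.i.d. data and predicts at $n$ test points. In the sense of item 2, the $n^{3/2}$ running time of FALKON (Rudi et al., 2017) is optimal for the rate $n^{-1/2}$.

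The reductions are unconditional, and the lower bounds depend on the stated assumptions.

The difficulty is that a solver with constant error may discard any single entry of $K$, so the usual approach of hiding a witness in one entry fails. We use the solver to evaluate a polynomial instead. The polynomial is supplied as labels on a BCH code, where a Walsh–Hadamard transform evaluates it quickly. Repeated calls to the solver then carry its values to random points. The solver may still choose where to put its remaining error. We handle this with a Gaussian mask in one reduction and with Reed–Solomon decoding in the other.

**Related works.** Backurs et al. (2017) showed that Gaussian kernel ridge regression needs quadratic time under the Strong Exponential Time Hypothesis, at superpolynomially small error. Alman et al. (2020), Alman and Guan (2024) and Shah et al. (2025) proved lower bounds for related kernel computations. Their hardness comes from inverse-polynomial or finer error, or from measuring error relative to tiny off-diagonal entries. Musco and Woodruff (2017) treat algorithms that must output an explicit low-rank factor.

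Closest in form to our result are the query bounds of Cesa-Bianchi et al. (2015) and Fernández et al. (2019). The latter show that the number of kernel evaluations must be at least of order $n$ times the statistical dimension. Query bounds do not constrain algorithms that read coordinates, as random features do. Avron et al. (2017) bound the number of features for one particular feature map.

We borrow several ideas. The link between dot-product kernels and polynomial regression is due to Ghorbani et al. (2021). Tensor powers and signed sums are the standard tools for the light bulb problem (G. Valiant, 2015; Karppa et al., 2018; Alman, 2019). Passing a curve through many inputs and decoding follows Williams (2016) and Björklund and Kaski (2016). Limiting dependence by noise and mutual information follows Russo and Zou (2016).

## 2 Preliminaries

**Notations.** We write $[d]=\{1,\dots,d\}$ and $\|v\|_M^2=v^\top Mv$. The Loewner order is $\preceq$, and $\omega$ is the matrix multiplication exponent. For $S\subseteq[d]$ and $x\in\{\pm1\}^d$, let $\chi_S(x)=\prod_{i\in S}x_i$. A function on the cube has an expansion $h=\sum_S\hat h_S\chi_S$, with $\|h\|_{L^2}^2=\sum_S\hat h_S^2$. Its vector of values on a list $A$ is $h_A$. Time counts arithmetic operations and random draws. Hidden constants may depend on the kernel and on all parameters described as fixed.

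### 2.1 NTK and Dot-product Kernels

A *dot-product kernel* on unit vectors is $\kappa(\langle x,x'\rangle)$, where $\kappa(t)=\sum_j\kappa_jt^j$ with $\kappa_j\ge0$ and $\kappa(1)<\infty$. Define
$$F_0(t)=1-\frac{\arccos t}{\pi},\qquad F_1(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$
The NTK of a ReLU network with $L\ge1$ hidden layers is $\Theta_L$, where $\Gamma_0(t)=\Theta_0(t)=t$ and
$$\Gamma_\ell=F_1(\Gamma_{\ell-1}),\qquad \Theta_\ell=\Gamma_\ell+\Theta_{\ell-1}\,F_0(\Gamma_{\ell-1}).$$
All our instances lie on the cube, and we identify $x\in\{\pm1\}^d$ with the unit vector $x/\sqrt d$.

**Lemma 1.** *Every $\Theta_L$ is a non-polynomial dot-product kernel. For fixed $L\ge2$ and large $d$, its matrix on distinct points of the cube satisfies $K\succeq d^{-4}I$.*

All lemmas are proved in Appendix B. The Gaussian and Laplace kernels on the sphere are also non-polynomial dot-product kernels.

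Draw $j$ elements of $[d]$ uniformly with replacement, and let $S_j$ be the set of those drawn an odd number of times. On the cube,
$$\kappa(\langle x,x'\rangle/d)=\sum_Sp_S\,\chi_S(x)\chi_S(x'),\qquad p_S=\sum_j\kappa_j\Pr[S_j=S].$$
The weights $p_S$ depend only on $|S|$ and sum to $\kappa(1)$. Moreover,
$$p_S\ge\kappa_rd^{-r}\quad\text{when }|S|=r.\tag{1}$$
The kernel's Hilbert space $\mathcal H$ on the cube is spanned by the $\chi_S$ with $p_S>0$, and $\|h\|_{\mathcal H}^2=\sum_S\hat h_S^2/p_S$. For weights $\alpha$ on a list $X$,
$$\|\alpha\|_K^2=\sum_Sp_S\Big(\sum_{x\in X}\alpha_x\chi_S(x)\Big)^2=\max_{\|h\|_{\mathcal H}\le1}(\alpha^\top h_X)^2.\tag{2}$$

### 2.2 Solvers and Learners

Fix $a\in[1,2]$ and an integer $c\ge1$. The algorithms below need to work only for large $d$.

**Definition 1.** Let $\theta\in[0,1)$. A *$(\theta,a,c)$-solver* for $\kappa$ receives a list of $n$ unit vectors in $\mathbb R^d$, labels $y\in\mathbb R^n$ and $\delta\in(0,1)$. Put $\lambda=n^\theta$ and $M=K+\lambda I$. The solver runs in time $n^{a+o(1)}(d/\delta)^c$, and with probability at least $1-\delta$ returns $\alpha$ such that
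$$\|\alpha-M^{-1}y\|_M\le(1-d^{-c})\,\|M^{-1}y\|_M.\tag{3}$$
For $\kappa=\Theta_L$ with $L\ge2$, an algorithm that does this with $\lambda=0$ on distinct points also counts as a $(0,a,c)$-solver.

This requirement is weak. The output $\alpha=0$ has relative error $1$, and every constant error below $1$ satisfies (3). So does $\alpha=\widetilde M^{-1}y$ whenever $M\preceq\widetilde M\preceq d^cM$. Hence any spectral approximation, rescaled and followed by a linear solve, is a solver. It need not be oblivious or of low rank.

**Definition 2.** Let $\theta\in[1/2,1)$. A *$(\theta,a,c)$-learner* for $\kappa$ receives $n$ i.i.d. examples $(x,y)$. Here $x$ is uniform on the cube, $|y|\le1$, and $\mathbb E[y\mid x]=f(x)$ for an unknown $f$ with $\|f\|_{\mathcal H}\le1$. It also receives $n$ independent uniform test points. In time $n^{a+o(1)}d^c$ it predicts $f$ at the test points, with expected mean squared error at most $n^{\theta-1+o(1)}d^c$.

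The case $\theta=1/2$ is the usual rate $n^{-1/2}$ of kernel ridge regression.

### 2.3 Light Bulbs and Hypercliques

In the *light bulb problem* (L. Valiant, 1988), each of $N$ bulbs shows a uniform sign at every time step, independently over time. The bulbs are mutually independent, except for one unknown pair with correlation $\rho>0$. An algorithm may observe as many steps as it likes, and must find the pair with probability $2/3$. Let $\omega_{\rm LB}$ be the infimum of all $e$ such that time $O_\rho(N^e)$ suffices for every fixed $\rho>0$.

Hashing gives exponents that tend to $2$ as $\rho\to0$ (Dubiner, 2010). G. Valiant (2015) proved $\omega_{\rm LB}<2$ using fast matrix multiplication, and Alman and Zhang (2023) did so using related tensors. The best bound known to us is $\omega_{\rm LB}\le2\omega/3$ (Karppa et al., 2018). It gives $1.582$ for $\omega\le2.372$, and $3/2$ for the recently announced $\omega\le9/4$ (OpenAI, 2026). It cannot fall below $4/3$.

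An *$h$-hyperclique* in a 3-uniform hypergraph is a set of $h$ vertices all of whose triples are edges. The *hyperclique hypothesis* states that, for every fixed $h\ge4$, a randomized algorithm needs time $V^{h-o(1)}$ to detect one among $V$ vertices. Its failure would give an exponential improvement over exhaustive search for Max-3-SAT (Lincoln et al., 2018).

## 3 Polynomial Evaluation via Kernel Regression

For $B\in\{\pm1\}^{N\times d_0}$ with rows $b_i$, let $\Psi_B$ be the $N\times\binom{d_0}{r}$ matrix with entries $\chi_S(b_i)$, $|S|=r$. Computing $\Psi_Bg$ means evaluating a polynomial of degree $r$ at $N$ points. We show that a solver or learner can multiply by $\Psi_B$ and by its transpose.

**Theorem 1.** *Suppose $\kappa$ has a $(\theta,a,c)$-solver or learner. There is a positive integer $c_0$, depending only on $c$, with the following property. Fix $k\ge r\ge2$ with $\kappa_r>0$. Let $d$ be large, let $r\le d_0\le d/2$, and put*
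$$n=d^{(k+3)/(1-\theta)}.$$
*Let $B\in\{\pm1\}^{N\times d_0}$ be uniformly random. For input vectors independent of $B$, each task below can be done in time $n^ad^{c_0}$ with failure probability $O(1/d)$.*

- **(F)** *If $N\le n/d^3$: given $g$, output $z$ with $\|z-\Psi_Bg\|^2\le n\,d^{r-k+c_0}\|g\|^2$.*
- **(T)** *If $N\le d_0^k$: given $w$, output $u$ with $\|u-\Psi_B^\top w\|^2\le d_0^k\,d^{r-k+c_0}\|w\|^2$.*

Appendix A.1 contains the proof. It matters that $c_0$ is independent of $r$ and $k$. A non-polynomial kernel allows arbitrarily large $r$, and then $d^{c_0}$ is an arbitrarily small power of $n$.

The dataset given to the solver consists of *anchors* and *queries*. BCH codes provide vectors $\sigma_1,\dots,\sigma_d$ spanning a space $\mathbb F_2^m$ with $2^m\le(2d)^k$, any $2k$ of which are linearly independent (Alon et al., 1986). The anchor set is
$$A_0=\big\{\big((-1)^{\langle u,\sigma_i\rangle}\big)_{i\in[d]}:u\in\mathbb F_2^m\big\}.$$
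On $A_0$, the monomial $\chi_S$ is the character indexed by $\sigma(S)=\sum_{i\in S}\sigma_i$. One Walsh–Hadamard transform therefore evaluates a polynomial on $A_0$, or computes all moments of a weight vector on $A_0$.

Put $\lambda_0=n^\theta$, or $\lambda_0=d^{-4}$ in the ridgeless case.

> **Algorithm 1: Polynomial evaluation from a kernel solver**
>
> 1. Let $R=1$ for (F) and $R=\lfloor n/(d^3d_0^k)\rfloor$ for (T). Form the query list $Q$ by extending each row of $B$ to length $d$ in $R$ independent ways, using uniform signs.
> 2. Let $A$ consist of $\lceil n/|A_0|\rceil$ copies of $A_0$, or of one copy in the ridgeless case.
> 3. For (F), set $y=(f_A;0)$ with $f=\sum_Sg_S\chi_S$. For (T), set $y=(0;\bar w)$, where $\bar w$ gives $w_i/R$ to each extension of row $i$.
> 4. Set $\beta=0$, $t=\lambda_0/(16d^c)$ and $J=d^{2c+8}$.
> 5. Repeat $J$ times: run the solver on $(A,Q)$ and $y$ with $\delta=1/(dJ)$, obtaining $\alpha$. Update $y_Q\leftarrow y_Q-t\alpha_Q$ and $\beta\leftarrow\beta+t\alpha_A$.
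> 6. For (F), return $z=y_Q$. For (T), return $u_S=-\sum_{x\in A}\beta_x\chi_S(x)$.

The anchors determine every function of small norm up to small error. As a result, the Schur complement of $M$ on the queries has condition number $\mathrm{poly}(d)$, even when $M$ is badly conditioned. The weak guarantee (3) then supplies a descent direction at each step. Algorithm 1 itself never multiplies by $K$.

## 4 Lower Bounds for the NTK

### 4.1 The Cost of Random Features

**Theorem 2.** *Let $\kappa$ be a non-polynomial dot-product kernel, such as the NTK of any depth. If $\kappa$ has a $(\theta,a,c)$-solver or learner, then*
$$a\ge\omega_{\rm LB}-\theta.$$

The proof is in Appendix A.2. The basic test, Algorithm 2, compares a list of $N$ bulbs with a group of $G$ bulbs. Write $s=\binom{d_0}{r}$ and $\Phi_B=\Psi_B/\sqrt s$.

> **Algorithm 2: One round of the correlation test**
>
> 1. Permute the list and the group at random. Observe $d_0$ fresh steps, giving $X\in\{\pm1\}^{N\times d_0}$ and $B\in\{\pm1\}^{G\times d_0}$.
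> 2. Draw uniform $w\in\{\pm1\}^G$ and compute $u\approx\Phi_B^\top w$ by (T). If $\|u\|^2>400G$, set $u=0$.
> 3. Draw $g\sim\mathcal N(0,10^6I_s)$. Compute $z\approx\Phi_X(u+g)$ and $z'\approx\Phi_Xg$ by two separate runs of (F).
> 4. Flag bulb $i$ if $|z_i-z_i'|\ge\rho^r/2$.

Without the mask $g$, the error in (F) could erase the correlated bulb. With it, the input of each call reveals almost nothing about which bulb that is.

Apart from the calls to the solver or learner, the reduction uses only sampling, vector operations and Walsh–Hadamard transforms. Thus an algorithm with $a<2-\theta$ that avoids fast matrix multiplication would prove $\omega_{\rm LB}<2$ while also avoiding it. As usual, this class of algorithms is informal, and Theorem 2 is the formal statement. The exponent $2-\theta$ is attained by combining known tools.

**Theorem 3.** *Suppose $\kappa$ can be evaluated in constant time, and let $\lambda=n^\theta$. The system $(K+\lambda I)\alpha=y$ can be solved to relative error $2/3$ in the norm of (3), with probability $1-\delta$, in time $n^{2-\theta}d\,\mathrm{polylog}(n/\delta)$. No fast matrix multiplication is used.*

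Appendix A.3 gives the short proof.

Theorem 2 also limits the dependence on the statistical dimension $s_\lambda=\mathrm{tr}(KM^{-1})\le n$. A solver with time $n\,s_\lambda^{b}\,\mathrm{poly}(d/\delta)$ for all $\lambda>0$ must have $b\ge\omega_{\rm LB}-1$.

### 4.2 Hardness from Worst-case Problems

The light bulb problem is an average-case problem. The next result needs only worst-case assumptions, and its first part is informative for every $\theta<1$ even if $\omega=2$.

**Theorem 4.** *Let $\kappa$ be a non-polynomial dot-product kernel, and fix $\theta$ and $c$.*

1. *There is $\eta>0$ such that a $(\theta,1+\eta,c)$-solver or learner for $\kappa$ refutes the hyperclique hypothesis.*
2. *If $\kappa$ has a $(\theta,a,c)$-solver or learner, then for every $\varepsilon>0$ and infinitely many $h$, an $h$-clique in a graph on $V$ vertices can be detected in randomized time $O(V^{(2a/(3-\theta)+\varepsilon)h})$.*

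The proof is in Appendix A.4.

A polynomial kernel has an exact feature map of dimension $\mathrm{poly}(d)$, so its system can be solved in time $n\,\mathrm{poly}(d)$. Part 1 therefore gives the dichotomy stated in Section 1. For learners, it rules out every rate $n^{-\Omega(1)}\mathrm{poly}(d)$ in almost linear time. By part 2, $a<\omega/2$ at $\theta=0$ would beat the clique exponent $\omega h/3$ of Nešetřil and Poljak (1985).

## 5 Conclusion

We showed that even a crude solver for the NTK system can evaluate high-degree polynomials at many points. Under the hyperclique hypothesis, this rules out almost linear time whenever $\lambda=n^\theta$ with $\theta\in[0,1)$. It also ties any polynomial improvement on $n^2/\lambda$ to the light bulb problem. We do not determine the exact exponent for algorithms that use fast matrix multiplication. Our instances have $d$ equal to an arbitrarily small power of $n$, and we leave polylogarithmic $d$ open.

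## A Proof of Theorems

We use the following consequence of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1).

**Fact.** *Let $\mathcal Q_i$ be independent positive semidefinite forms on a space of dimension at most $2^d$, and let $\mathcal Q$ be a fixed positive definite form. Suppose that $\mathcal Q_i\preceq\mathcal Q$ always and $\sum_i\mathbb E\mathcal Q_i\preceq\mathcal Q$. Then $\sum_i\mathcal Q_i\preceq6d\,\mathcal Q$ with probability at least $1-2^{-d}$.*

### A.1 Proof of Theorem 1

Since $n$ is a fixed power of $d$, every factor $n^{o(1)}$ is at most $d$ for large $d$. We treat solvers first, using two sampling inequalities.

**Lemma 2.** *For every $h\in\mathcal H$,*
$$\|h\|_{L^2}^2\le2\operatorname{avg}_{A_0}h^2+O(d^{-k})\|h\|_{\mathcal H}^2.$$

**Lemma 3.** *Let $W=R(N+d_0^k)$. With probability at least $1-2^{1-d}$, every $h\in\mathcal H$ satisfies*
$$\|h_Q\|^2\le O(d^2)\Big(W\|h\|_{L^2}^2+(1+Wd^{-k})\|h\|_{\mathcal H}^2\Big).$$

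Put $\mu=n/d^k=n^\theta d^3$. In both tasks $R\ge1$ and $W\le2n/d^3$. On the event of Lemma 3, the two lemmas give, for large $d$,
$$\|h_Q\|^2\le n\operatorname{avg}_{A_0}h^2+\mu\|h\|_{\mathcal H}^2\qquad\text{for all }h\in\mathcal H.\tag{4}$$

If $\lambda>0$, the dataset has between $n$ and $3n$ points, so $\lambda_0\le\lambda\le\mu$. In the ridgeless case it has at most $3n$ points. They are distinct except with probability $O(n^22^{-d/2})$, and then Lemma 1 applies. In both cases $M\succeq\lambda_0I$ and $\mu d^{-7}\le\lambda_0\le\mu$.

Assume from now on that these events hold and that all $J$ calls succeed. This has probability $1-O(1/d)$. Let $\Sigma=M_{QQ}-M_{QA}M_{AA}^{-1}M_{AQ}$, so that
$$\|v\|_\Sigma=\min_b\|(b;v)\|_M.\tag{5}$$

**Claim 1.** $\lambda_0I\preceq\Sigma\preceq3\mu I$.

*Proof.* The lower bound follows from (5). For the upper bound, fix $v$. The right side of (4) is the square of a Hilbert norm, in which the functional $h\mapsto v^\top h_Q$ has norm at most $\|v\|$. Hence some $h_0\in\mathcal H$ satisfies
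$$v^\top h_Q=n\operatorname{avg}_{A_0}(h_0h)+\mu\langle h_0,h\rangle_{\mathcal H}\ \text{ for all }h,\qquad n\operatorname{avg}_{A_0}h_0^2+\mu\|h_0\|_{\mathcal H}^2\le\|v\|^2.$$
Set $b_x=-nh_0(x)/|A|$ for $x\in A$. By (2), $\|(b;v)\|_K^2=\mu^2\|h_0\|_{\mathcal H}^2\le\mu\|v\|^2$. If $\lambda>0$, then $|A|\ge n$, so $\|b\|^2\le\|v\|^2$. In either case $\|(b;v)\|_M^2\le(\mu+2\lambda)\|v\|^2$. ∎

The labels $y_A$ never change during Algorithm 1. Define
$$z^*=M_{QA}M_{AA}^{-1}y_A,\qquad v=y_Q-z^*,\qquad F^2=y_A^\top M_{AA}^{-1}y_A,\qquad \gamma=d^{-c}.$$

**Claim 2.** *One iteration replaces $v$ by a vector $v'$ with*
$$\|v'\|^2\le\Big(1-\frac{t\gamma}{3\mu}\Big)\|v\|^2+\frac{3tF^2}{\gamma}.$$

*Proof.* Let $\zeta=\|v\|_{\Sigma^{-1}}$. Block elimination gives
$$(M^{-1}y)_Q=\Sigma^{-1}v,\qquad \|M^{-1}y\|_M^2=F^2+\zeta^2.$$
By (3) and (5), $\|\alpha_Q-\Sigma^{-1}v\|_\Sigma\le(1-\gamma)\zeta+F$. Therefore
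$$\langle\alpha_Q,v\rangle\ge\gamma\zeta^2-F\zeta,\qquad \|\alpha_Q\|^2\le\frac{8\zeta^2+2F^2}{\lambda_0}.$$
Expand $\|v-t\alpha_Q\|^2$, using $t=\gamma\lambda_0/16$ and $2F\zeta\le\gamma\zeta^2/2+2F^2/\gamma$. This yields
$$\|v'\|^2\le\|v\|^2-t\gamma\zeta^2+3tF^2/\gamma.$$
Finally, $\zeta^2\ge\|v\|^2/(3\mu)$ by Claim 1. ∎

Since $Jt\gamma/(3\mu)\ge d/48$, the initial and final vectors satisfy
$$\|v_J\|^2\le e^{-d/48}\|v_0\|^2+9\mu F^2/\gamma^2.\tag{6}$$

**Task (F).** By (1), $\|f\|_{\mathcal H}^2=O(d^r)\|g\|^2$. By (2), $F\le\|f\|_{\mathcal H}$. For any $e\in\mathbb R^Q$, the minimizer in (5) is $b=-M_{AA}^{-1}M_{AQ}e$. Thus (2) gives
$$e^\top(f_Q-z^*)=b^\top f_A+e^\top f_Q\le\|e\|_\Sigma\|f\|_{\mathcal H}.$$
It follows that $\|f_Q-z^*\|^2\le3\mu\|f\|_{\mathcal H}^2$. Since $f(x)^2\le\kappa(1)\|f\|_{\mathcal H}^2$ at every point, also $\|v_0\|^2=\|z^*\|^2=O(n)\|f\|_{\mathcal H}^2$. Now $f_Q=\Psi_Bg$, so (6) gives
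$$\|z-\Psi_Bg\|^2=O(\mu d^{2c+r})\|g\|^2=O(n\,d^{r-k+2c})\|g\|^2.$$

**Task (T).** Here $F=0$, $z^*=0$ and $v_0=\bar w$. By Claim 2, $\|v\|$ never increases. Every answer of the solver therefore satisfies
$$\|\alpha\|_M\le2\|v\|_{\Sigma^{-1}}\le2\|\bar w\|/\sqrt{\lambda_0}.$$
The $J$ vectors $t\alpha$ sum to $(\beta;\bar w-v_J)$. Together with (6) and $\|M\|=O(n)$, this gives
$$\|(\beta;\bar w)\|_M^2=O(J^2\mu)\|\bar w\|^2=O(J^2\mu/R)\|w\|^2.$$
For $S\subseteq[d_0]$ with $|S|=r$, the $\chi_S$-moment of $(\beta;\bar w)$ is $(\Psi_B^\top w-u)_S$. By (1) and (2),
$$\|u-\Psi_B^\top w\|^2=O(d^rJ^2\mu/R)\|w\|^2=O(J^2d_0^k\,d^{r-k+3})\|w\|^2.$$

The solver calls take time $J\,n^{a+o(1)}(d^2J)^c$. Since $|A_0|\le n$ and $d^r\le n$, the remaining work takes $O(nJ+nd\log n)$. A value of $c_0$ depending only on $c$ covers all these bounds.

**Learners.** For (F), assume $g\ne0$ and let
$$f=\frac1Z\sum_Sg_S\chi_S,\qquad Z=\max(1,\kappa_r^{-1/2})\,d^{r/2}\|g\|.$$
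Then $\|f\|_{\mathcal H}\le1$ by (1), and $\sum_S|\hat f_S|\le1$ by Cauchy–Schwarz. To label a uniform point $x$, choose $S$ with probability $|\hat f_S|$ and output $\operatorname{sign}(\hat f_S)\chi_S(x)$. With the remaining probability output $0$. This label lies in $[-1,1]$ and has mean $f(x)$. It costs $O(\log n)$ time after $O(d^r)$ preprocessing.

Generate $\lceil n\rceil$ examples in this way. As test points, use uniform extensions of the rows of $B$, padded with uniform points. Multiply the predictions by $Z$. By Markov's inequality, with probability at least $1-1/d$ their total squared error is at most
$$d\cdot n^{\theta+o(1)}d^cZ^2\le n\,d^{r-k+c_0}\|g\|^2.$$
Task (T) can be done exactly in time $O(Nd_0^r)=O(d^{2k})$, which is $O(n)$ because $\theta\ge1/2$. ∎

### A.2 Proof of Theorem 2

Fix $\rho>0$, an integer $q\ge2$, and $r\ge3$ with $\kappa_r>0$. Set
$$k=r+(c_0+4)q,\qquad d=D^q,\qquad d_0=D^{q-1},$$
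where $D$ is the least integer for which $n/d^3\ge N$. Then $d^k\le n/d^3=O(N)$. Let $s=\binom{d_0}{r}$ and $G=\lfloor s/d\rfloor$. With these parameters, Theorem 1 approximates

- $\Phi_Xg$ with squared error $O(N/(ds))\,\|g\|^2$;
- $\Phi_B^\top w$ with squared error $O(d^{-4})\,\|w\|^2$.

Split the bulbs into two lists according to one bit of their index, and try every bit. One of these splits separates the correlated pair. Using simulated bulbs, pad the first list to size $N$ and divide the second into groups of size $G$. For each group, run Algorithm 2 for $O(\log N)$ rounds and record the most often flagged bulb. Test that bulb against its group on $O(\rho^{-2}\log N)$ fresh steps. Every subroutine is stopped at its time bound.

For correctness it suffices to consider the split and group that contain the pair on opposite sides.

**Claim 3.** *For large $N$, one round flags the correlated bulb with probability at least $0.9$, and any other given bulb with probability at most $0.1$.*

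*Proof.* Fix a bulb $i$ of the first list, with observations $x$. Write $\phi(x)=(\chi_S(x))_{|S|=r}/\sqrt s$. For uniform $x$ we have $\mathbb E\,\phi(x)\phi(x)^\top=I/s$. We control three quantities.

*The exact score.* Consider
$$\langle\phi(x),\Phi_B^\top w\rangle=\sum_jw_j\langle\phi(x),\phi(b_j)\rangle.$$
The terms from uncorrelated pairs have total second moment at most $G/s\le1/d$. For the correlated pair, $\langle\phi(x),\phi(b_j)\rangle$ has mean $\rho^r$. Its variance is at most $r^2/d_0$, because disjoint sets $S$ contribute independent terms. So the absolute score tends in probability to $\rho^r$ for the correlated bulb, and to $0$ otherwise.

*The error of (T).* Let $e=u-\Phi_B^\top w$ before the reset in step 2. With probability $1-o(1)$ we have $\|e\|^2=O(Gd^{-4})$. Since $\mathbb E\|\Phi_B^\top w\|^2=G$, the reset has probability at most $0.01+o(1)$.

If $i$ is uncorrelated, then $x$ is independent of $e$, and $\langle\phi(x),e\rangle\to0$ in probability. Otherwise $x$ is a noisy copy of a row $b_{j^*}$. Because of the random permutation, $j^*$ is uniform and independent of $(B,w,u)$. For the analysis, generate a noisy copy $x^{(j)}$ of every row and take $x=x^{(j^*)}$. These copies are i.i.d. uniform. By the Fact, $\sum_j\phi(x^{(j)})\phi(x^{(j)})^\top\preceq6dI$ with probability $1-o(1)$. On this event
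$$\frac1G\sum_j\langle\phi(x^{(j)}),e\rangle^2\le\frac{6d\|e\|^2}{G}=O(d^{-3}),$$
so again $\langle\phi(x),e\rangle\to0$ in probability.

*The errors of (F).* Let $Y=u+g$. After step 2, $\|u\|^2\le400G$ always holds. Comparing $\mathcal N(u,10^6I)$ with $\mathcal N(0,10^6I)$ in relative entropy bounds the mutual information:
$$I(B;Y)\le I(u;Y)\le\frac{400G}{2\cdot10^6}.$$
The rows of $B$ are independent, so $\sum_jI(b_j;Y)\le I(B;Y)$. Let $x^*$ be the correlated row of $X$. It is independent of $j^*$, so data processing gives
$$I(x^*;Y)\le I(x^*;Y\mid j^*)\le\frac1G\sum_jI(b_j;Y)\le2\cdot10^{-4}.$$
The other rows of $X$ and its permutation are independent of $(x^*,Y)$. By Pinsker's inequality, we change probabilities by at most $0.01$ if we treat $Y$ as independent of $X$ and its permutation.

Under that independent law, Theorem 1 applies. With probability $1-o(1)$ we have $\|Y\|^2=O(s)$, and hence $\|z-\Phi_XY\|^2=O(N/d)$. The position of bulb $i$ is uniform and independent of the call's input and output. So the error at that position tends to $0$ in probability. The same argument applies directly to $z'$, since $g$ is independent of $X$.

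Outside events of total probability $0.02+o(1)$, the difference $z_i-z_i'$ is therefore within $o(1)$ of the exact score. ∎

The rounds are independent, so Chernoff bounds show that the pair is found with probability $1-o(1)$. The number of groups is
$$O(n/d_0^r)=O\big(n^\theta d^{\,r/q+(c_0+4)q+3}\big).$$
Since $n=O(Nd^3)$ and $d=O(N^{1/r})$, the total time is
$$O\big(N^{a+\theta+1/q+C/r}\big),$$
where $C$ depends only on $q$ and $c$. As $\kappa$ is not a polynomial, we may let $r\to\infty$ and then $q\to\infty$. The choices of $q$ and $r$ do not depend on $\rho$. Hence $\omega_{\rm LB}\le a+\theta$. ∎

### A.3 Proof of Theorem 3

We combine Nyström sampling, the preconditioner of Rudi et al. (2017), and coordinate descent. Write $K=\Phi\Phi^\top$ with $\Phi\in\mathbb R^{n\times n}$. Sample $m=\lceil C(n/\lambda)\log(n/\delta)\rceil$ rows uniformly with replacement, forming $\Phi_m$. Let $K_{nm}=K_{mn}^\top=\Phi\Phi_m^\top$ and $K_{mm}=\Phi_m\Phi_m^\top$. Put
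$$H=\Phi^\top\Phi+\lambda I,\qquad \widetilde H=\tfrac nm\Phi_m^\top\Phi_m+\lambda I.$$
For large $C$, the matrix Bernstein inequality gives $H/2\preceq\widetilde H\preceq2H$ with probability $1-\delta/2$.

Let $\nu=\lambda m/n$, $Z=K_{mm}+\nu I$ and $\widetilde M=K_{nm}Z^{-1}K_{mn}+\lambda I$. Then
$$0\preceq M-\widetilde M=\lambda\Phi\widetilde H^{-1}\Phi^\top\preceq2\lambda I.$$
So $M/3\preceq\widetilde M\preceq M$, and $\widetilde M^{-1}y/2$ has relative error at most $1/2$. By the Woodbury identity,
$$\widetilde M^{-1}=\lambda^{-1}(I-K_{nm}Y^{-1}K_{mn}),\qquad Y=K_{mn}K_{nm}+\lambda Z=\Phi_mH\Phi_m^\top+\lambda\nu I.$$
Replacing $H$ by $\widetilde H$ turns $Y$ into $\frac nm(K_{mm}^2+\nu K_{mm}+\nu^2I)$. Thus $Y$ is within constant spectral factors of $\frac nmZ^2$. Preconditioned Richardson iteration solves a system in $Y$ to inverse-polynomial error in logarithmically many steps. Each step costs $O(nm)$, plus two solves with $Z$ to inverse-polynomial error.

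Randomized coordinate descent multiplies the expected squared $Z$-norm error by at most $1-\lambda_{\min}(Z)/\mathrm{tr}\,Z$ per step (Leventhal and Lewis, 2010). This factor is $1-\Omega(1/m)$, and a step costs $O(m)$. The total time is $(nmd+m^2)\,\mathrm{polylog}(n/\delta)$. ∎

### A.4 Proof of Theorem 4

The next lemma turns approximate evaluation at random points into exact evaluation at arbitrary points. Let $c_1=c_0+8+\lceil1/(1-\theta)\rceil$.

**Lemma 4.** *Suppose $\kappa$ has a $(\theta,a,c)$-solver or learner. Fix integers $2\le p\le r$ and $\nu$ with $\kappa_r>0$ and $(1-\theta)\nu\ge2r+c_1$. Given a multilinear form $P:(\mathbb F_2^D)^p\to\mathbb F_2$ and any $N=D^\nu$ inputs, all $N$ values can be computed in time $O(N^aD^{2c_1})$ with probability $1-o(1)$.*

**Part 1.** Choose $b=4c_1+2$ and $p=\binom b2$. Choose $r\ge p$ with $\kappa_r>0$, and put
$$\nu=\Big\lceil\frac{2r+c_1}{1-\theta}\Big\rceil,\qquad \eta=\frac1{2\nu},\qquad h=2\nu+b.$$
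Given a hypergraph on $V$ vertices, let $D=V^2$ and define
$$P(x)=\sum_{v_1<\dots<v_b}\epsilon_{v_1,\dots,v_b}\prod_{i<j}x^{(ij)}_{v_iv_j}.$$
The sum is over $b$-hypercliques, and the coefficients $\epsilon$ are independent uniform bits.

For every $2\nu$-hyperclique $U$, form one input. In each block, set $x_{uv}=1$ exactly when $U\cup\{u,v\}$ is a hyperclique of size $2\nu+2$. The monomial indexed by $v_1,\dots,v_b$ then equals $1$ exactly when $U\cup\{v_1,\dots,v_b\}$ is an $h$-hyperclique. So $P$ vanishes at this input if $U$ does not extend to an $h$-hyperclique. If it does extend, the value is a uniform bit.

Pad to $V^{2\nu}$ inputs and apply Lemma 4 with $a=1+\eta$. Constantly many repetitions detect an $h$-hyperclique in time
$$O(V^{2\nu+1+4c_1})=O(V^{h-1}).$$

**Part 2.** Take $p=r$ with $\kappa_r>0$, take $D=V$, and define $\nu$ by the same formula. Let
$$P(x)=\sum_{v_1<\dots<v_r}\epsilon_{v_1,\dots,v_r}\prod_ix^{(i)}_{v_i},$$
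summed over $r$-cliques. For each $\nu$-clique, use the indicator of its common neighborhood in every block. As before, Lemma 4 detects a clique of size $h=\nu+r$ in time $O(V^{a\nu+2c_1})$. As $r\to\infty$, the ratio $(a\nu+2c_1)/h$ tends to $2a/(3-\theta)$. ∎

This proof uses only (F), with integer $g$. Rounding its arithmetic to $O(\log n)$ bits adds an inverse-polynomial error, which the bounds absorb. A word-RAM solver or learner therefore yields word-RAM algorithms.

## B Proof of Lemmas

We use one estimate twice. For $j\ge2k$, any set $T$, and uniform $x\in\{\pm1\}^d$,
$$\Pr[S_j=T]=\mathbb E\Big[\chi_T(x)\Big(\frac1d\sum_ix_i\Big)^j\Big]\le\mathbb E\Big(\frac1d\sum_ix_i\Big)^{2k}\le\Big(\frac{2k}{d}\Big)^k.\tag{7}$$

### B.1 Proof of Lemma 1

We have $F_0(t)=1/2+\arcsin(t)/\pi$, $F_1'=F_0$ and $F_1(0)=1/\pi$. Both functions have nonnegative Taylor coefficients summing to $1$, so $\Theta_L$ is a dot-product kernel.

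Compare power series coefficientwise. The series $\Theta_1$ dominates $tF_0(t)$, whose coefficients are $\Omega(j^{-3/2})$ at even $j\ge2$. Each $\Theta_\ell$ dominates $\Theta_{\ell-1}/2$, so none is a polynomial. Also, $\Theta_2$ dominates $\Theta_1\cdot(1/2+t/(2\pi))$. Hence for fixed $L\ge2$ we have $\kappa_j=\Omega(j^{-3/2})$ at all $j\ge2$.

Take $j=d^2$. On the cube, the matrix of $t^j+t^{j+1}$ has diagonal entries $2$ and vanishes at antipodal pairs. Its other entries are at most $2(1-2/d)^j\le2e^{-2d}$ in absolute value. By Gershgorin's theorem it dominates $I$. Therefore $K\succeq\Omega(d^{-3})I$. ∎

### B.2 Proof of Lemma 2

We first show that
$$\tau:=\max_{z\in\mathbb F_2^m}\ \sum_{|T|>k,\ \sigma(T)=z}p_T\le2\kappa(1)(2k/d)^k.$$
Distinct sets with the same value of $\sigma$ differ in more than $2k$ elements. For $k\le j\le d/2$, each set of size $j-k$ therefore lies in at most one $j$-set with $\sigma(T)=z$. The fraction of $j$-sets with $\sigma(T)=z$ is thus at most
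$$\frac{\binom d{j-k}}{\binom jk\binom dj}=\binom{d-j+k}{k}^{-1}\le(2k/d)^k.$$
Taking complements gives the same bound for $d/2\le j\le d-k$. Since $p_T$ depends only on $|T|$, these sizes contribute at most $\kappa(1)(2k/d)^k$. At most one set of size greater than $d-k$ has $\sigma(T)=z$. Reaching that set takes at least $2k$ draws, so (7) bounds its weight by $\kappa(1)(2k/d)^k$.

For $|S|\le k$, let $e_S$ be the sum of $\hat h_T$ over all $T$ with $|T|>k$ and $\sigma(T)=\sigma(S)$. The values $\sigma(S)$ with $|S|\le k$ are distinct. Parseval's identity on $A_0$ and Cauchy–Schwarz give, respectively,
$$\sum_{|S|\le k}(\hat h_S+e_S)^2\le\operatorname{avg}_{A_0}h^2,\qquad \sum_{|S|\le k}e_S^2\le\tau\|h\|_{\mathcal H}^2.$$
Also $\sum_{|T|>k}\hat h_T^2\le\tau\|h\|_{\mathcal H}^2$. Together these give $\|h\|_{L^2}^2\le2\operatorname{avg}_{A_0}h^2+3\tau\|h\|_{\mathcal H}^2$. ∎

### B.3 Proof of Lemma 3

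Here $S$ ranges over subsets of $[d_0]$ and $U$ over subsets of its complement. We first show that, for every $U$,
$$\sum_{|S|\ge k}p_{S\cup U}=O\big((d_0/d)^k\big).\tag{8}$$
It suffices to bound, uniformly in $j$, the probability that $|S_j\cap[d_0]|\ge k$ and $S_j\setminus[d_0]=U$. There are two cases.

- At least $2k$ draws fall outside $[d_0]$. Given their number, (7) in dimension $d-d_0\ge d/2$ bounds the probability by $(4k/d)^k$.
- Fewer than $2k$ draws fall outside. Then at least $k$ of the first $\min(j,3k)$ draws must fall inside. This has probability at most $8^k(d_0/d)^k$.

This proves (8).

For each row $b_i$, average over a uniform extension $\xi$ to define
$$\mathcal Q_i(h)=R\,\mathbb E_\xi h(b_i,\xi)^2=R\sum_U\Big(\sum_S\hat h_{S\cup U}\chi_S(b_i)\Big)^2.$$
Split the inner sum into $|S|<k$ and $|S|\ge k$. The first part has at most $d_0^k$ terms. Cauchy–Schwarz and (8) give
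$$\mathcal Q_i(h)\le2Rd_0^k\|h\|_{L^2}^2+O\big(R(d_0/d)^k\big)\|h\|_{\mathcal H}^2.$$
Also $\sum_i\mathbb E\mathcal Q_i(h)=NR\|h\|_{L^2}^2$. By the Fact, with probability at least $1-2^{-d}$,
$$\sum_i\mathcal Q_i(h)\le O(d)\big(W\|h\|_{L^2}^2+Wd^{-k}\|h\|_{\mathcal H}^2\big)\qquad\text{for all }h.$$
Condition on such a $B$. The forms $h\mapsto h(x)^2$ for $x\in Q$ are now independent. Each is at most $\kappa(1)\|h\|_{\mathcal H}^2$, and their expectations sum to $\sum_i\mathcal Q_i$. A second application of the Fact proves the lemma. ∎

### B.4 Proof of Lemma 4

**From all inputs to most inputs.** Let $N'=3pN$ and $\mathbb F=\mathbb F_{2^\ell}$ with $\ell=\lceil\log_2N'\rceil$. Extend $P$ to $\mathbb F$ using the same coefficients. Interpolate a curve $x(\tau)$ of degree less than $N$ through the given inputs. Then $P(x(\tau))$ has degree less than $pN$.

Reed–Solomon decoding recovers this polynomial from its values at $N'$ distinct points, provided at most $N'/3$ of them are wrong. Univariate interpolation, multipoint evaluation and decoding each take $N\,\mathrm{polylog}\,N$ time (Gao, 2003).

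In a basis of $\mathbb F$ over $\mathbb F_2$, each of the $\ell$ output bits of $P$ is a multilinear form $P'$ in $p$ blocks of $\ell D$ bits. It suffices to evaluate each $P'$ at $N'$ given inputs with a fraction $o(1/\ell)$ of errors.

**From arbitrary inputs to random inputs.** For each input $x$, draw an independent uniform $u$. By multilinearity over $\mathbb F_2$,
$$P'(x)=\sum_{e\in\{0,1\}^p}P'\big(u^{(1)}+e_1x^{(1)},\dots,u^{(p)}+e_px^{(p)}\big).$$
For fixed $e$, the $N'$ resulting inputs are i.i.d. uniform. It remains to handle $\ell2^p$ batches of uniform inputs.

**From bits to signs.** For a uniform input $w$, draw uniform signs $b_0^{(1)},\dots,b_0^{(r)}$. For $j\le p$, put $b_i^{(j)}=b_0^{(j)}(-1)^{w_i^{(j)}}$. These $d_0=p\ell D+r$ signs are independent and uniform, and
$$b_0^{(j)}-b_i^{(j)}=2b_0^{(j)}w_i^{(j)}.$$
Lift $P'$ to a form with coefficients in $\{0,1\}$. Substitute $b_0^{(j)}-b_i^{(j)}$ for each variable $w_i^{(j)}$, and multiply by $\prod_{j>p}b_0^{(j)}$. The result is an integer combination of the $\chi_S$ with $|S|=r$. Its value is congruent to $2^pP'(w)$ modulo $2^{p+1}$.

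Reduce its coefficients modulo $2^{p+1}$ to obtain $g$, and put $d=2d_0$. Then $\|g\|^2=O(d^r)$. If $B$ collects the sign vectors of a batch, each integer entry of $\Psi_Bg$ determines the corresponding bit.

**Rounding.** Choose the least $k$ for which $n=d^{(k+3)/(1-\theta)}\ge N'd^3$. Since $d=D^{1+o(1)}$, the integer $k$ stays bounded. For large $D$,
$$n\le N'd^{3+1/(1-\theta)},\qquad k\ge(1-\theta)\nu-3\ge2r+c_1-3.$$
Apply (F) and round each entry to the nearest integer. A wrong entry contributes at least $1/4$ to the squared error. The number of wrong entries is therefore
$$O(n\,d^{2r-k+c_0})=O(N'/d^2).$$
All $\ell2^p$ batches succeed with probability $1-O(\ell/d)$, and together they corrupt $o(N')$ values. Decoding then succeeds. The total time is
$$O(\ell\,n^ad^{c_0})+ND\,\mathrm{polylog}\,N=O(N^aD^{2c_1}).\qquad∎$$
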